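# A one-observation proof of exact Bayesian model averaging over TANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cerquides and López de Màntaras proved that, under a decomposable prior, the Bayesian average over all structures and parameters of Tree Augmented Naive Bayes (TAN) models can be computed exactly in polynomial time. We give a simpler proof. It rests on one identity: a decomposable density, multiplied by the likelihood of a single observation, is proportional to another decomposable density. Integrating the identity gives the determinant formula for prediction. Iterating it gives the posterior and the learning algorithm. The hypotheses, formulas and running times are those of the original theorem. The proof is self-contained and includes the matrix tree theorem.

**Keywords:** tree augmented naive Bayes, decomposable distributions, conjugate priors, Bayesian model averaging, matrix tree theorem.

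## 1. Introduction

A TAN classifier (Friedman et al., 1997) relaxes naive Bayes by joining the attributes in a tree. There are superexponentially many trees, so a prediction that accounts for all of them cannot be computed efficiently by enumeration.

Chow and Liu (1968) showed how to find a single best tree. Meila and Jaakkola (2000; 2006) introduced decomposable priors, under which the average over all trees reduces to determinants. Cerquides and López de Màntaras (2005), hereafter CL, corrected the formulas published in 2000 and extended them to TANs. Their main theorem has three parts: a formula for prediction, a formula for the posterior, and polynomial bounds on the cost of both.

We obtain all three parts from one identity. CL average the parameters out twice, once for a dataset and once for a new observation. We keep the parameters and look at a single observation. The factor that an edge contributes to predicting this observation is also the factor by which the observation changes the weight of that edge. Prediction and learning are therefore the same calculation.

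Section 2 fixes the notation and section 3 reviews the earlier proofs. Sections 4 and 5 state the three parts as Theorems 1, 2 and 3, and compare the proofs. Section 6 concludes. Appendices A and B contain the whole argument. Equation and section numbers attributed to CL refer to the manuscript version of their paper.

## 2. Tree Augmented Naive Bayes

### 2.1. Formalization and notation

The attributes are finite sets $A_v$, indexed by $V=\{1,\dots,n\}$ with $n\ge2$. The class is a finite set $C$. Each of these sets has at most $r$ elements. An *observation* is a tuple $x=(x_1,\dots,x_n,x_C)$, and a dataset $\mathcal D$ is a list of $N$ observations. As in CL, running times count arithmetic operations.

A *counting set* $a$ has one table $a_I$ for each subset $I\subseteq V$ with at most two elements. This table is a real function on $\prod_{v\in I}A_v\times C$. The tables must be consistent:

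- summing $a_{u,v}$ over the values of either attribute gives the table of the other;
- summing $a_v$ over $A_v$ gives $a_\emptyset$.

We write $|a|$ for the sum of the entries of $a_\emptyset$, and $a_I(x)$ for the entry of $a_I$ selected by $x$. In the notation of CL, $a_{u,v}$, $a_v$, $a_\emptyset$ and $|a|$ are $N'_{u,v,C}$, $N'_{v,C}$, $N'_C$ and $N'$.

The counting set $\delta^x$ has, in every table, a one at the entry selected by $x$ and zeros elsewhere. Sums of counting sets are counting sets. The counts of the dataset are $\mathbf N=\sum_{x\in\mathcal D}\delta^x$.

### 2.2. TAN models

A TAN model $M=(E,\rho,\theta)$ consists of a spanning tree $E$ on $V$, a root $\rho\in V$ and conditional probability tables $\theta$. We write $u\to v$ for the edges of $E$ directed away from $\rho$. The model assigns to $x$ the probability

$$P(x\mid M)=\theta_C(x_C)\;\theta_\rho(x_\rho\mid x_C)\prod_{u\to v}\theta_v(x_v\mid x_u,x_C).\tag{1}$$

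Observations are independent given $M$. An integral over $M$ means a sum over $E$ and $\rho$ together with an integral over $\theta$.

## 3. Earlier proofs

### 3.1. Proofs by integration over the parameters

For trees, Meila and Jaakkola (2000) integrate the likelihood of the whole dataset over the parameters. They regroup the resulting Gamma functions into vertex and edge factors, and normalize with the matrix tree theorem. A second integration and a second regrouping give the prediction.

CL found errors in both regroupings and carried out the plan in full. For TANs this takes their equations 98–131, together with a lemma on Dirichlet integrals. They quote the matrix tree theorem. One can shorten the text by also quoting the marginal likelihood of a Bayesian network (Heckerman et al., 1995), but that moves the integration into the citation and leaves the regrouping to be done.

### 3.2. The proof by hyper Markov laws

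For trees without a class variable, Schwaller et al. (2015) give a concise derivation of the posterior over structures, valid beyond the discrete case. It imports three results of Dawid and Lauritzen (1993):

- the independence of marginals and conditionals under a Dirichlet law;
- the existence of compatible strong hyper Markov laws;
- the Markov property of the resulting marginal likelihood.

The vertex and edge integrals must then be evaluated, and the matrix tree theorem is needed for the sum over trees.

### 3.3. Ideas that we borrow

Our ingredients are classical. Updating the Dirichlet tables of a fixed network one case at a time goes back to Spiegelhalter and Lauritzen (1990). Heckerman et al. (1995) multiply successive predictions to obtain Gamma functions. Splitting a tree distribution into vertex and edge factors, and then summing over trees with a determinant, is the method of Meila and Jaakkola. The proof of Kirchhoff's matrix tree theorem in appendix A.1 is a standard one; see Grinberg et al. (2016) for a closely related expansion.

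Our contribution is to perform the one-case update on the joint density of structure and parameters, and to derive the entire theorem from it.

## 4. Decomposable distributions over TANs

### 4.1. Definition

For a vector $b$ of positive numbers with sum $|b|$, the Dirichlet probability density on the simplex is

$$D(t;b)=\Gamma(|b|)\prod_j\frac{t_j^{\,b_j-1}}{\Gamma(b_j)}.\tag{2}$$

Let $a$ be a counting set with positive entries. Given $E$ and $\rho$, let $\pi_a(\theta)$ be the density under which the following probability vectors are independent and Dirichlet:

1. $\theta_C(\cdot)$, with hyperparameters $a_\emptyset(\cdot)$, whose sum is $|a|$;
2. $\theta_\rho(\cdot\mid c)$ for each $c\in C$, with hyperparameters $a_\rho(\cdot,c)$, whose sum is $a_\emptyset(c)$;
3. $\theta_v(\cdot\mid i,c)$ for each $u\to v$, $i\in A_u$ and $c\in C$, with hyperparameters $a_{u,v}(i,\cdot,c)$, whose sum is $a_u(i,c)$.

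Let $\beta$ assign a weight $\beta_{u,v}=\beta_{v,u}\ge0$ to each pair of distinct attributes, and put

$$F_{\beta,a}(M)=\frac1n\,\pi_a(\theta)\prod_{\{u,v\}\in E}\beta_{u,v},\qquad Z_\beta=\sum_E\prod_{\{u,v\}\in E}\beta_{u,v}.\tag{3}$$

Each tree has $n$ possible roots and $\pi_a$ has mass one, so $F_{\beta,a}$ has mass $Z_\beta$. When $Z_\beta>0$, the *decomposable distribution* with hyperparameters $(\beta,a)$ is $F_{\beta,a}/Z_\beta$. This is the definition in equations 26–36 of CL.

### 4.2. The effect of one observation

For an observation $x$, define

$$g^x=\frac1{|a|}\prod_{v\in V}a_v(x),\qquad h^x_{u,v}=\frac{a_{u,v}(x)}{a_u(x)\,a_v(x)}.\tag{4}$$

Products of edge weights, such as $\beta h^x$, are taken edge by edge.

**LEMMA 1.** *For every observation $x$ and every model $M$,*

$$P(x\mid M)\,F_{\beta,a}(M)=g^x\,F_{\beta h^x,\;a+\delta^x}(M).\tag{5}$$

We prove this in appendix B.1.

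### 4.3. Calculating probabilities

For edge weights $\tau$, let $Q(\tau)$ be the matrix indexed by $1,\dots,n-1$ with off-diagonal entries $-\tau_{u,v}$ and diagonal entries $Q_{v,v}=\sum_{u\in V\setminus\{v\}}\tau_{u,v}$.

**THEOREM 1** (CL, equations 38–40). *Under the decomposable distribution with hyperparameters $(\beta,a)$, the probability of $x$ averaged over all TAN models is*

$$P(x)=\frac{g^x}{Z_\beta}\,\det Q(\beta h^x),\qquad\text{where } Z_\beta=\det Q(\beta).\tag{6}$$

Appendix B.2 obtains this by integrating (5).

### 4.4. Learning

Let $G_I(a)$ be the product of $\Gamma(s)$ over all entries $s$ of the table $a_I$, and put

$$R_{u,v}(a)=\frac{G_{u,v}(a)}{G_u(a)\,G_v(a)}.\tag{7}$$

**THEOREM 2** (CL, equations 41–43). *If the prior is decomposable with hyperparameters $(\beta,a)$, then the posterior given $\mathcal D$ is decomposable with hyperparameters*

$$a^*=a+\mathbf N,\qquad \beta^*_{u,v}=\beta_{u,v}W_{u,v},\qquad\text{where } W_{u,v}=\frac{R_{u,v}(a+\mathbf N)}{R_{u,v}(a)}.\tag{8}$$

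Written out entry by entry, $W_{u,v}$ is exactly equation 43 of CL. Appendix B.3 obtains the theorem by iterating (5).

### 4.5. Fixed structures, most probable structures and trees

The companion results of CL follow as well. The main theorem does not depend on this subsection.

*A fixed structure.* Integrating equation (14) of appendix B.1 over $\theta$, and using (15), gives

$$P(x\mid E,\rho)=\frac{a_\emptyset(x)}{|a|}\,\frac{a_\rho(x)}{a_\emptyset(x)}\prod_{u\to v}\frac{a_{u,v}(x)}{a_u(x)}=g^x\prod_{\{u,v\}\in E}h^x_{u,v}.\tag{9}$$

The last expression does not involve $\rho$, so it equals $P(x\mid E)$. The middle one exhibits this average as a single TAN model. These are equations 44 and 45 of CL.

*The $k$ most probable structures.* By Theorem 2, $P(E\mid\mathcal D)\propto\prod_{\{u,v\}\in E}\beta^*_{u,v}$. The most probable structures are therefore the heaviest spanning trees for the weights $\log\beta^*_{u,v}$, on the edges with $\beta^*_{u,v}>0$. Like CL, we list them with the algorithm of Katoh et al. (1981), which finds the $k$ heaviest spanning trees of a connected $n$-vertex graph in time $O(kn^2)$. With Theorem 3 below, the structures and their relative probabilities cost $O((N+r^3+k)n^2)$ in total.

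*Trees.* When $C$ has one element, a TAN model is a tree belief network. Theorems 1 and 2 then become the corrected Meila–Jaakkola formulas (CL, equations 18 and 23–25).

## 5. The TAN classifier based on exact averaging

### 5.1. Algorithm and running time

Lemma 1 can be read directly as a learning procedure.

```
procedure Learn (Dataset D, Weights β, CountingSet a)
    foreach observation x in D
        foreach pair {u,v} of attributes
            β[u,v] = β[u,v] * a[u,v](x) / ( a[u](x) * a[v](x) );
        a = a + δ^x;
    return β, a;
```

*Algorithm 1: Computing the posterior one observation at a time*

**THEOREM 3** (CL, section 5.1). *The posterior hyperparameters can be computed in time $O((N+r^3)n^2)$. Given them, the exact model-averaged class probabilities of an unclassified observation $S\in A_1\times\dots\times A_n$ can be computed in time $O(rn^3)$. They satisfy*

$$P(c\mid S,\mathcal D)\;\propto\;g^{(S,c)}\det Q\big(\beta^*h^{(S,c)}\big),\tag{10}$$

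*where $g$ and $h$ are formed from $a^*$.*

Appendix B.4 counts the operations.

### 5.2. Comments

The proof is simpler than those of section 3 in four respects.

First, one calculation serves for both prediction and learning. The root is eliminated once, in (15), from a product of plain table entries. No product of Gamma functions is regrouped along a tree.

Second, no marginal likelihood of the dataset is computed, whether for a vertex, an edge, a tree or the whole family. The only integral used is the total mass of a probability density.

Third, nothing from the theory of graphical models is imported. We need neither hyper Markov laws nor likelihood equivalence, because (5) holds for each root separately. Beyond the definitions, we use Bayes' rule, $\Gamma(s+1)=s\Gamma(s)$ and elementary properties of determinants.

Fourth, the proof is also the algorithm, and the algorithm never evaluates a Gamma function. The quantities (7) serve only to identify its output with the formula of CL.

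## 6. Conclusions and future work

Exact averaging over TANs follows from one update rule: an observation $x$ replaces $(\beta,a)$ by $(\beta h^x,a+\delta^x)$. We have derived the full theorem of CL from this rule.

One question for future work is numerical. CL report that ill-conditioned determinants make their exact classifier impractical. Algorithm 1 never subtracts, and sums over spanning trees can also be evaluated without subtraction in $O(n^3)$ operations (Fomin et al., 2016, Theorem 2.8). It would be worth repeating their experiments with this combination.

## Appendix

## A. Preliminaries

### A.1. The matrix tree theorem

*For all edge weights $\tau$,*

$$\det Q(\tau)=Z_\tau.\tag{11}$$

*Proof.* Let $e_1,\dots,e_{n-1}$ be the unit row vectors of $\mathbb R^{n-1}$, and put $e_n=0$. Row $v$ of $Q(\tau)$ is $\sum_{u\ne v}\tau_{u,v}(e_v-e_u)$. The determinant is linear in each row, so

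$$\det Q(\tau)=\sum_p\det(B_p)\prod_{v<n}\tau_{p(v),v}.\tag{12}$$

Here $p$ ranges over the maps $\{1,\dots,n-1\}\to V$ with $p(v)\neq v$, and $B_p$ has rows $e_v-e_{p(v)}$.

If $p$ has a cycle, the rows on that cycle sum to zero, so $\det B_p=0$. Otherwise, iterating $p$ leads from every vertex to $n$, so $p$ is the parent map of a spanning tree rooted at $n$. Each spanning tree arises from exactly one such $p$. Ordering both rows and columns by distance from $n$ in the tree makes $B_p$ triangular with unit diagonal, so $\det B_p=1$. Hence (12) equals $Z_\tau$. □

### A.2. An identity for Dirichlet densities

*If $b'$ is obtained from $b$ by adding one to coordinate $j$, then*

$$t_j\,D(t;b)=\frac{b_j}{|b|}\,D(t;b').\tag{13}$$

*Proof.* Since $\Gamma(s+1)=s\Gamma(s)$, replacing $b$ by $b'$ multiplies (2) by $|b|\,t_j/b_j$. □

## B. Detailed development of the results over TANs

### B.1. One observation: proof of Lemma 1

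The $n+1$ factors of (1) are coordinates of $n+1$ distinct Dirichlet vectors from section 4.1. Replacing $a$ by $a+\delta^x$ adds one to the hyperparameters of exactly these coordinates and leaves the other hyperparameters of $\pi_a$ unchanged. Applying (13) to each of these vectors gives

$$P(x\mid M)\,\pi_a(\theta)=\left[\frac{a_\emptyset(x)}{|a|}\,\frac{a_\rho(x)}{a_\emptyset(x)}\prod_{u\to v}\frac{a_{u,v}(x)}{a_u(x)}\right]\pi_{a+\delta^x}(\theta).\tag{14}$$

Every vertex other than $\rho$ has exactly one incoming edge, so the bracket equals

$$\frac{a_\rho(x)}{|a|}\prod_{u\to v}\big(a_v(x)\,h^x_{u,v}\big)=g^x\prod_{\{u,v\}\in E}h^x_{u,v}.\tag{15}$$

Multiplying (14) by $\frac1n\prod_{\{u,v\}\in E}\beta_{u,v}$ gives (5). □

### B.2. Calculating probabilities: proof of Theorem 1

Integrate (5) over $M$. The left side has mass $Z_\beta P(x)$, and the right side has mass $g^xZ_{\beta h^x}$. Now apply (11). □

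### B.3. Learning: proof of Theorem 2

By Bayes' rule and (5), the posterior after one observation $x$ is proportional to $F_{\beta h^x,\,a+\delta^x}$. These hyperparameters are admissible: $a+\delta^x$ is a positive counting set, and $h^x$ is symmetric and positive, so $Z_{\beta h^x}>0$. The posterior is therefore the decomposable distribution with these hyperparameters.

The observations are independent given $M$, so we may condition on them one after another. Thus Algorithm 1 returns the hyperparameters of the posterior given $\mathcal D$. Its final counting set is $a+\mathbf N$.

To identify the final weights, consider one step, with current counting set $b$. Adding $\delta^x$ raises one entry of each table by one, so it multiplies $G_I(b)$ by $b_I(x)$. It therefore multiplies $R_{u,v}(b)$ by $b_{u,v}(x)/(b_u(x)b_v(x))$. This is the same factor by which the step multiplies the weight of $\{u,v\}$. Over the whole dataset, that weight is thus multiplied by $R_{u,v}(a+\mathbf N)/R_{u,v}(a)=W_{u,v}$. □

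### B.4. Running time: proof of Theorem 3

The prior has $O(r^3n^2)$ entries to read. Algorithm 1 then spends $O(n^2)$ operations per observation, since it changes each edge weight and one entry of each table.

Theorem 1, applied to the posterior, gives $P(S,c\mid\mathcal D)$. Its denominator $Z_{\beta^*}$ does not depend on $c$, which proves (10). Evaluating (10) for all classes takes at most $r$ determinants of order $n-1$, each costing $O(n^3)$ by Gaussian elimination. □
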